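\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\toP}{\overset{P}{\longrightarrow}}
\newcommand{\toD}{\overset{D}{\longrightarrow}}

\begin{document}

\title{A short proof of the limit theorems for trend and seasonality
estimators in point-process time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives an elementary proof of the consistency and asymptotic
normality of the trend and seasonality estimators of Gervini and Kopischke
(2026). The nonlinear term of the score equation and the nonlinear term of
the objective function are integrals of the same nonnegative function, so
the second controls the first. This linearizes the estimator in a few lines,
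and the only limit theorem needed afterwards is the central limit theorem
for independent, identically distributed vectors. We also give the exact
identifiability condition for the model and examine the effect of serial
dependence.
\end{abstract}

\section{Introduction}

Long records of events, such as bicycle rentals or crimes, are often cut
into days and analyzed as a time series of point patterns (Gervini, 2025).
Gervini and Kopischke (2026) describe such a series by log-Gaussian Cox
processes (M{\o}ller et al., 1998) whose means contain a trend and seasonal
components. They estimate these by maximizing a Poisson likelihood, a device
familiar from the study of single non-Poisson patterns (Schoenberg, 2005;
Waagepetersen, 2007). Their main results are that the estimators are
consistent if the latent autocovariances tend to zero, and asymptotically
normal if the latent processes are independent. Their text describes an
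argument through the pointwise limit of the objective function and the
strict concavity of that limit. The details are in a supplement, which we
have not seen.

Several general methods apply to problems of this type. The convexity method
(Hjort and Pollard, 1993) expands the objective function locally, upgrades
pointwise to uniform convergence, and then compares maximizers. The
exponential-family method (Berk, 1972; van der Vaart, 1998, ch.~4) inverts
the mean-value map, relying on the inverse function theorem and the delta
method. Closest to this article are the deterministic bounds of Bach (2010,
Proposition 2) and Kuchibhotla (2018, Theorem 3.1 and Example 3.3), which
compare the estimator with one Newton step from the true parameter. Both
control the variation of the Hessian around that parameter, the first
through an inequality for third derivatives and the second in order to apply
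the Banach fixed-point theorem.

Our aim is to show that none of these tools is needed here. The function
$\varphi(x)=e^x-1-x$ satisfies
\begin{equation}\label{eq:phi}
\varphi\ge 0,\qquad \varphi'(x)=x+\varphi(x).
\end{equation}
Because of the second relation, the error made in linearizing the score
equation is again an integral of $\varphi$. That integral is bounded simply
because the objective function is at least as large at the estimator as at
the true parameter. No Taylor remainder has to be estimated, no neighborhood
has to be chosen, and consistency does not have to be proved first. The
resulting bounds (Lemma~\ref{lem:key}) are not new: up to constants they
follow from Bach's proposition, and the idea of separating a deterministic
bound from the probabilistic argument is taken from the two papers just
cited. Comparing the two values of the objective function is also standard,
under the name of the basic inequality (van de Geer, 2000). Our contribution
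is the short derivation obtained by combining it with (\ref{eq:phi}), which
we have not seen elsewhere.

Section~\ref{sec:background} collects two moment formulas and
Section~\ref{sec:model} presents the model. The theorems are stated in
Section~\ref{sec:asymptotics}, numbered as in the May 2026 version of
Gervini and Kopischke (2026), and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:assumptions}, which the proofs do not use, shows that one
hypothesis of the original statements needs correcting, and treats the
extensions in the December 2026 revision of that paper.

\section{Background on Cox processes}\label{sec:background}

Let $R$ be a bounded region of the line or the plane, and let $|\cdot|$
denote the Euclidean norm. If $X$ is a Poisson process on $R$ with
integrable intensity $\lambda$ and $z$ is a bounded vector function, then
$\sum_{u\in X}z(u)$ has mean $\int_R z\lambda$ and covariance matrix
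$\int_R zz^T\lambda$ (Kingman, 1993, ch.~3).

Now suppose that, given the random functions
$\Lambda_t(u)=\exp\{\mu(u,t)+Y_t(u)\}$, the processes $X_1,X_2,\ldots$ are
independent Poisson processes with intensities $\Lambda_1,\Lambda_2,\ldots$.
Here the $Y_t$ are jointly Gaussian, centered, continuous in $u$ and
stationary in $t$. Write $\gamma_k(u,u')=\cov\{Y_t(u),Y_{t+k}(u')\}$ and
$v_0(u)=\gamma_0(u,u)$, and suppose that $\mu$ and $v_0$ are bounded. The
formula for the mean of a lognormal variable gives
\[
\bar\lambda_t(u):=E\Lambda_t(u)=e^{\mu(u,t)+v_0(u)/2},\qquad
E\{\Lambda_t(u)\Lambda_s(u')\}
=\bar\lambda_t(u)\bar\lambda_s(u')e^{\gamma_{s-t}(u,u')}.
\]
For bounded vector functions $z_t$, put
\begin{equation}\label{eq:psi}
\psi_t=\sum_{u\in X_t}z_t(u)-\int_R z_t\bar\lambda_t .
\end{equation}
Conditioning on the intensities shows that $E\psi_t=0$ and that
$C_{ts}=E(\psi_t\psi_s^T)$ equals
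\begin{equation}\label{eq:cov}
C_{ts}=1_{\{s=t\}}\int_R z_tz_t^T\bar\lambda_t
+\iint_{R\times R}z_t(u)z_s(u')^T\bar\lambda_t(u)\bar\lambda_s(u')
\{e^{\gamma_{s-t}(u,u')}-1\}\,du\,du'.
\end{equation}
The first term is the mean of the conditional covariance, and the second is
the covariance of the conditional means.

\section{The model and its estimators}\label{sec:model}

Fix a seasonal period $d$ and a trend period $r=wd$, with $w$ an integer.
Let $j(t)\in\{1,\ldots,d\}$ and $\{t\}_r\in\{1,\ldots,r\}$ be the residues
of $t$ modulo $d$ and $r$. Let $\beta(u)\in\mathbb R^p$ be a bounded basis
on $R$, such as B-splines, and let $b(t)\in\mathbb R^q$ be a basis for the
trend with $b(1)=0$. The model is
\begin{equation}\label{eq:model}
\mu(u,t)=\theta_{0,j(t)}^T\beta(u)+\tilde c_0(\{t\}_r),\qquad
\tilde c_0(t)=\eta_0^Tb(t).
\end{equation}
The model without seasonality is the case $d=1$.

Collect the parameters in $\kappa=(\theta_1,\ldots,\theta_d,\eta)$. From now
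on, $z_t(u)\in\mathbb R^{dp+q}$ is the vector with $\beta(u)$ in block
$j(t)$, $b(\{t\}_r)$ in block $d+1$, and zeros elsewhere. It is $r$-periodic
in $t$, and $|z_t(u)|\le K$ for a constant $K$. In this notation the
objective function of Gervini and Kopischke (2026) is
\[
\rho_n(\kappa)=\frac1n\sum_{t=1}^n\Big\{\sum_{u\in X_t}\kappa^Tz_t(u)
-\int_R e^{\kappa^Tz_t(u)}\,du\Big\}.
\]
The estimator $\hat\kappa=(\hat\theta_1,\ldots,\hat\theta_d,\hat\eta)$ is
its maximizer. If there is no unique maximizer, $\hat\kappa$ may be defined
arbitrarily.

\section{Asymptotics}\label{sec:asymptotics}

The assumptions are the following.
\begin{description}
\item[A1, A2] The $X_t$ and the $Y_t$, respectively, are as in
Section~\ref{sec:background}.
\item[A3] The mean is given by (\ref{eq:model}), with $r=wd$.
\item[A4] $v_0=\tau_0^T\beta$ for some $\tau_0\in\mathbb R^p$.
\item[A5] $\|\gamma_k\|_\infty\to0$ as $k\to\infty$.
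\item[A6] $\gamma_k=0$ for all $k\ne0$.
\item[I] If $h^Tz_t(u)=0$ for all $t$ and almost all $u$, then $h=0$.
\end{description}
Condition I says that the parameters are identifiable. It is equivalent to
the invertibility of the matrix $W$ below, which the original statement of
Theorem~\ref{thm:normal} presupposes. Gervini and Kopischke list $q<r$ in A3
instead. Proposition~\ref{prop:ident} shows that this is not enough when
$d>1$, and that consistency is impossible without I. Assuming I therefore
excludes only cases in which the conclusions are false.

Define
\[
\kappa_0=(\theta_{01}+\tau_0/2,\ldots,\theta_{0d}+\tau_0/2,\eta_0),\qquad
\lambda_{0j}(u)=\exp\{(\theta_{0j}+\tau_0/2)^T\beta(u)\}.
\]

\begin{theorem}\label{thm:consistent}
Assume A1--A5 and I. Then $\rho_n$ has a unique maximizer with probability
tending to one, and $\hat\kappa\toP\kappa_0$. In particular,
$\hat\eta^Tb(t)\toP\tilde c_0(t)$ and
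$\exp\{\hat\theta_j^T\beta(u)\}\toP\lambda_{0j}(u)$ for every $t$, $u$ and
$j$.
\end{theorem}

The limiting covariance involves the following quantities. Let
$a_{ij}=(i-1)d+j$, $b_{ij}=b(a_{ij})$, $c_{ij}=\tilde c_0(a_{ij})$ and
$g_j(u,u')=\lambda_{0j}(u)\lambda_{0j}(u')e^{\gamma_0(u,u')}$. Integrating
and summing componentwise, set
\begin{align*}
(e_j,\sigma_j,\Sigma_j)&=\int_R\big(1,\beta(u),\beta(u)\beta(u)^T\big)
\lambda_{0j}(u)\,du,\\
(e_{jj},\sigma_{jj},\Sigma_{jj})&=\iint_{R\times R}
\big(1,\beta(u),\beta(u)\beta(u')^T\big)g_j(u,u')\,du\,du',\\
(\tilde e_j,\tilde\sigma_j,\tilde\Sigma_j)&=\frac1w\sum_{i=1}^w
(1,b_{ij},b_{ij}b_{ij}^T)e^{c_{ij}},\\
(\tilde e_{jj},\tilde\sigma_{jj},\tilde\Sigma_{jj})&=\frac1w\sum_{i=1}^w
(1,b_{ij},b_{ij}b_{ij}^T)e^{2c_{ij}}.
\end{align*}

\begin{theorem}\label{thm:normal}
Assume A1--A6 and I. Then
$\sqrt n(\hat\kappa-\kappa_0)\toD N(0,W^{-1}VW^{-1})$. The matrices $W$ and
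$V$ are symmetric, their $(j,j')$ blocks vanish for distinct $j,j'\le d$,
and their other blocks are, for $j=1,\ldots,d$,
\begin{align*}
W_{jj}&=-\tfrac1d\tilde e_j\Sigma_j,&
V_{jj}&=\tfrac1d\tilde e_{jj}(\Sigma_{jj}-\sigma_j\sigma_j^T)-W_{jj},\\
W_{j,d+1}&=-\tfrac1d\sigma_j\tilde\sigma_j^T,&
V_{j,d+1}&=\tfrac1d(\sigma_{jj}-e_j\sigma_j)\tilde\sigma_{jj}^T-W_{j,d+1},\\
W_{d+1,d+1}&=-\tfrac1d\textstyle\sum_{j}e_j\tilde\Sigma_j,&
V_{d+1,d+1}&=\tfrac1d\textstyle\sum_{j}(e_{jj}-e_j^2)\tilde\Sigma_{jj}
-W_{d+1,d+1}.
\end{align*}
\end{theorem}

Taking $d=1$ gives Corollaries 3 and 4 of the original paper, which concern
the model without seasonality.

\section{Proofs}\label{sec:proofs}

Both theorems rest on one deterministic lemma. Recall that
$\varphi(x)=e^x-1-x$.

\begin{lemma}\label{lem:key}
Let $\nu$ be a finite measure on the ball $\{|z|\le K\}$, and suppose that
all eigenvalues of $H=\int zz^T\,d\nu$ are at least $\alpha>0$. If
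$|S|\le\alpha/(2K)$, then
\[
F(h)=h^TS-\int\varphi(h^Tz)\,d\nu(z)
\]
has a unique maximizer $\hat h$, and
\[
|\hat h|\le\frac{2}{\alpha}|S|,\qquad
|\hat h-H^{-1}S|\le\frac{2K}{\alpha^2}|S|^2 .
\]
\end{lemma}

\begin{proof}
We have $\varphi(x)\ge|x|-1$ and
$K|h|\int|h^Tz|\,d\nu\ge h^THh\ge\alpha|h|^2$. Hence
$F(h)\le\int d\nu-\alpha|h|/(2K)$, and $F$ attains its maximum. The
maximizer is unique because $\varphi$ is strictly convex and $H$ is
nonsingular.

By (\ref{eq:phi}), the relations $\nabla F(\hat h)=0$ and
$F(\hat h)\ge F(0)=0$ read
\[
S-H\hat h=\int z\,\varphi(\hat h^Tz)\,d\nu,\qquad
\int\varphi(\hat h^Tz)\,d\nu\le\hat h^TS.
\]
Since $\varphi\ge0$ and $|z|\le K$, together they give
\begin{equation}\label{eq:key}
|S-H\hat h|\le K|S|\,|\hat h|.
\end{equation}
Thus $\alpha|\hat h|\le|H\hat h|\le|S|+\alpha|\hat h|/2$, which is the first
bound. Inserting it in (\ref{eq:key}) gives the second.
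\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
By A3 and A4, $\bar\lambda_t=\exp(\kappa_0^Tz_t)$. With $\psi_t$ as in
(\ref{eq:psi}), define $S_n$, $\nu_n$ and $H_n$ by
\[
S_n=\frac1n\sum_{t=1}^n\psi_t,\qquad
\int f\,d\nu_n=\frac1n\sum_{t=1}^n\int_R f(z_t(u))\bar\lambda_t(u)\,du,\qquad
H_n=\int zz^T\,d\nu_n .
\]
Then, exactly,
\[
\rho_n(\kappa_0+h)-\rho_n(\kappa_0)=h^TS_n-\int\varphi(h^Tz)\,d\nu_n .
\]
By periodicity $H_n\to H_r$, which is positive definite by I. Let $\alpha$
be half its smallest eigenvalue. For all large $n$, Lemma~\ref{lem:key}
shows that on the event $|S_n|\le\alpha/(2K)$ the maximizer exists, is
unique, and satisfies
\begin{equation}\label{eq:bounds}
|\hat\kappa-\kappa_0|\le\frac2\alpha|S_n|,\qquad
|\hat\kappa-\kappa_0-H_n^{-1}S_n|\le\frac{2K}{\alpha^2}|S_n|^2 .
\end{equation}
Since $|\gamma_k|\le\sup v_0<\infty$, the factor $|e^{\gamma_{s-t}}-1|$ in
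(\ref{eq:cov}) is at most a constant times $\|\gamma_{|s-t|}\|_\infty$. So,
for a constant $L$,
\begin{equation}\label{eq:second}
E|S_n|^2=\frac1{n^2}\sum_{t,s=1}^n\operatorname{tr}C_{ts}
\le\frac Ln\Big(1+\sum_{k=0}^{n-1}\|\gamma_k\|_\infty\Big).
\end{equation}
The right side tends to zero by A5. Hence $S_n\toP0$, and the first bound in
(\ref{eq:bounds}) gives $\hat\kappa\toP\kappa_0$. The remaining assertions
follow by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Under A6 the $Y_t$ are jointly Gaussian and uncorrelated, hence independent.
So the $\psi_t$ are independent, and their laws are $r$-periodic in $t$. The
sums over complete periods, $B_i=\psi_{(i-1)r+1}+\cdots+\psi_{ir}$, are
therefore independent and identically distributed, with mean zero and
covariance $\sum_{t=1}^rC_{tt}$. The sum $nS_n$ consists of
$\lfloor n/r\rfloor$ of them and fewer than $r$ further terms, each of
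bounded variance. By the central limit theorem,
\[
\sqrt n\,S_n\toD N(0,V),\qquad V:=\frac1r\sum_{t=1}^rC_{tt}.
\]
The second bound in (\ref{eq:bounds}) now gives
$\sqrt n(\hat\kappa-\kappa_0)=H_n^{-1}\sqrt n\,S_n+O_P(n^{-1/2})$, which
converges in distribution to $N(0,W^{-1}VW^{-1})$ with $W:=-H_r$.

It remains to read off the blocks. For $t=a_{ij}$ we have
$\bar\lambda_t=e^{c_{ij}}\lambda_{0j}$, and $z_t$ vanishes outside blocks
$j$ and $d+1$. On those two blocks, (\ref{eq:cov}) is
\[
C_{tt}=e^{c_{ij}}
\begin{bmatrix}\Sigma_j&\sigma_jb_{ij}^T\\
b_{ij}\sigma_j^T&e_jb_{ij}b_{ij}^T\end{bmatrix}
+e^{2c_{ij}}
\begin{bmatrix}\Sigma_{jj}-\sigma_j\sigma_j^T&(\sigma_{jj}-e_j\sigma_j)b_{ij}^T\\
b_{ij}(\sigma_{jj}-e_j\sigma_j)^T&(e_{jj}-e_j^2)b_{ij}b_{ij}^T\end{bmatrix}.
\]
Averaging over $i\le w$ and $j\le d$, the first term gives $-W$ and the sum
of both gives $V$, in the stated form.
\end{proof}

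\section{Identifiability and serial dependence}\label{sec:assumptions}

We first justify the use of condition I.

\begin{proposition}\label{prop:ident}
(a) If I fails, no estimator of $\kappa_0$ is consistent at all parameter
values.

(b) Suppose that the components of $\beta$ are linearly independent in
$L^2(R)$ and that their span contains the constants, as for B-splines. Let
$b(t)=(t-1,\ldots,(t-1)^q)^T$ with $q\ge1$. Then I holds if and only if
$q\le r-d$.
\end{proposition}

\begin{proof}
(a) If $h\ne0$ violates I, adding $h$ to
$(\theta_{01},\ldots,\theta_{0d},\eta_0)$ moves $\kappa_0$ but does not
change the law of the data.

(b) Let $h=(\theta_1,\ldots,\theta_d,\eta)$ and $P=\eta^Tb$. The equations
in I say that $\theta_j^T\beta=-P(a_{ij})$ almost everywhere, for all $i$
and $j$. They have a solution $h\neq0$ exactly when some $\eta\ne0$
satisfies $P(t+d)=P(t)$ for $t=1,\ldots,r-d$. If $q>r-d$, these $r-d$
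homogeneous linear equations do have a nonzero solution. If $q\le r-d$, they
force the polynomial $P(t+d)-P(t)$, of degree less than $q$, to vanish
identically. Then $P$ is constant, and $P(1)=0$ gives $\eta=0$.
\end{proof}

For $d=1$ this is the original condition $q<r$. For $d>1$ it is stronger:
with $d=r=2$ and $q=1$, for example, the trend cannot be told apart from the
seasonal levels.

We turn to dependent $Y_t$. The May version of Gervini and Kopischke (2026)
remarks that asymptotic normality should persist under A5 alone. The
December revision proves it for $m$-dependent $Y_t$ (its Corollary 3), and
states the expansion
\begin{equation}\label{eq:expansion}
\sqrt n(\hat\kappa-\kappa_0)-H_n^{-1}\sqrt n\,S_n\toP0
\end{equation}
under A5 alone (its Theorem 1, part 2). The bounds (\ref{eq:bounds}) recover
the $m$-dependent result at once. The other two claims need a rate of decay.

\begin{proposition}\label{prop:dep}
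Assume A1--A4 and I, and let $\Gamma_n=\sum_{k=0}^{n-1}\|\gamma_k\|_\infty$.

(a) If $\Gamma_n=o(\sqrt n)$, then (\ref{eq:expansion}) holds.

(b) If $\gamma_k=0$ for $|k|>m$, then
$\sqrt n(\hat\kappa-\kappa_0)\toD N(0,W^{-1}V_mW^{-1})$, where
$V_m=r^{-1}\sum_{t=1}^r\sum_{|k|\le m}C_{t,t+k}$ and (\ref{eq:cov}) is
extended periodically to all integers.

(c) There is a model satisfying A5 and $\Gamma_n=O(\sqrt n)$ in which
(\ref{eq:expansion}) fails and $\sqrt n(\hat\kappa-\kappa_0)$ is not bounded
in probability.
\end{proposition}

\begin{proof}
(a) By (\ref{eq:second}), $\sqrt n\,E|S_n|^2\to0$. Apply (\ref{eq:bounds}).

(b) A centered, strictly stationary, $m$-dependent real sequence $\xi_i$
with finite variance satisfies $N^{-1/2}\sum_{i\le N}\xi_i\toD N(0,s^2)$,
where $s^2=\lim N^{-1}\var\sum_{i\le N}\xi_i$ (Brockwell and Davis, 2006,
Theorem 6.4.2; the case $s=0$ is Chebyshev's inequality). Apply this to each
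linear combination of the coordinates of $B_i$. Since
$n^{-1}\sum_{t,s\le n}C_{ts}\to V_m$, we obtain $\sqrt n\,S_n\toD N(0,V_m)$,
and (a) finishes the proof.

(c) Take $R=[0,1]$, $d=p=q=1$, $r=2$, $\beta=1$, $b(t)=t-1$,
$\theta_{01}=-1/2$ and $\eta_0=0$. Let $Y_t(u)=Z_t$ be a centered stationary
Gaussian sequence with
\[
\gamma_k=(1+|k|)^{-1/2}
=\pi^{-1/2}\int_0^\infty x^{-1/2}e^{-x}e^{-x|k|}\,dx .
\]
This is a valid autocovariance, being a mixture of autoregressive ones. Here
$\kappa_0=0$. Let $n$ be even and $M_t=\#X_t$, and let $\Delta$ and $\bar Z$
be the averages of $M_t-1$ and of $Z_t$ over the odd $t\le n$. Whenever the
maximizer exists, $\hat\theta_1=\log(1+\Delta)$, while the first coordinate
of $H_n^{-1}S_n$ is $\Delta$.

Since $\cov(M_t,Z_s)=\gamma_{s-t}$, formula (\ref{eq:cov}) gives
\[
\cov(M_t-Z_t,M_s-Z_s)=1_{\{s=t\}}+\varphi(\gamma_{s-t})
\le1_{\{s=t\}}+\gamma_{s-t}^2 .
\]
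Hence $E(\Delta-\bar Z)^2=O(n^{-1}\log n)$. But $\bar Z$ is a centered
normal variable with variance at least $\gamma_{n-1}=n^{-1/2}$, so
$P(|\Delta|\ge n^{-1/4}/2)$ stays bounded away from zero. As $\Delta\toP0$,
\[
\sqrt n(\hat\theta_1-\Delta)=-\tfrac12\sqrt n\,\Delta^2\{1+o_P(1)\},\qquad
\sqrt n\,\hat\theta_1=\sqrt n\,\Delta\{1+o_P(1)\}.
\]
The first quantity does not tend to zero in probability, and the second is
not bounded in probability.
\end{proof}

The revision also allows linear constraints. These restrict $\kappa$ to the
range of a matrix $A$ of full column rank, a range assumed to contain
$\kappa_0$. Writing $\kappa=A\tilde\kappa$ replaces $z_t$ by $A^Tz_t$, which
is still bounded and periodic and satisfies I. The same proofs then apply to
$\tilde\kappa$, with $A^TWA$, $A^TVA$ and $A^TV_mA$ in place of $W$, $V$ and
$V_m$.

\section*{References}

\begin{description}
\item Bach, F. (2010). Self-concordant analysis for logistic regression.
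\emph{Electronic Journal of Statistics} \textbf{4} 384--414.

\item Berk, R.H. (1972). Consistency and asymptotic normality of MLE's for
exponential models. \emph{Annals of Mathematical Statistics} \textbf{43}
193--204.

\item Brockwell, P.J., and Davis, R.A. (2006). \emph{Time Series: Theory and
Methods (2nd ed.).} Springer, New York.

\item Gervini, D. (2025). Autocorrelation functions for point-process time
series. \emph{Journal of Time Series Analysis}. doi:10.1111/jtsa.70018.

\item Gervini, D., and Kopischke, S.A. (2026). Trend and seasonality
estimation for point-process time series. arXiv:2605.21884. Version of May
2026, and revision dated December 15, 2026.

\item Hjort, N.L., and Pollard, D. (1993). Asymptotics for minimisers of
convex processes. Technical report; arXiv:1107.3806.

\item Kingman, J.F.C. (1993). \emph{Poisson Processes.} Oxford University
Press, Oxford.

\item Kuchibhotla, A.K. (2018). Deterministic inequalities for smooth
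M-estimators. arXiv:1809.05172.

\item M{\o}ller, J., Syversveen, A.R., and Waagepetersen, R.P. (1998). Log
Gaussian Cox processes. \emph{Scandinavian Journal of Statistics}
\textbf{25} 451--482.

\item Schoenberg, F.P. (2005). Consistent parametric estimation of the
intensity of a spatial-temporal point process. \emph{Journal of Statistical
Planning and Inference} \textbf{128} 79--93.

\item van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation.}
Cambridge University Press, Cambridge.

\item van der Vaart, A.W. (1998). \emph{Asymptotic Statistics.} Cambridge
University Press, Cambridge.

\item Waagepetersen, R.P. (2007). An estimating function approach to
inference for inhomogeneous Neyman--Scott processes. \emph{Biometrics}
\textbf{63} 252--258.
\end{description}

\end{document}
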